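# Liquid Hopfield model at extensive load: sharp retrieval thresholds for random targets, with and without cubic repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The liquid Hopfield model of Braz Teixeira, Carugno, Neri and Sartori describes a mixture of $N$ components whose affinities encode $p$ target compositions. Its authors gave a sufficient condition for local stability of the targets, and concluded that retrieval at extensive load requires repulsion beyond pairwise order. We replace their condition by a necessary and sufficient one, valid for all binary targets of equal sparsity. We then consider independent random targets with fixed sparsity, two fixed density levels and $p/N\to\alpha\in(0,1)$. Away from marginal parameter values, we prove three explicit sharp thresholds in $\alpha$: for local stability, for an extensive free-energy barrier, and for an extensive basin of attraction. In the same setting we find the largest load at which any symmetric affinity matrix can stabilize states close to the targets. For purely pairwise mixtures this load is positive when the enrichment is strong enough, and at every enrichment when half of the components are enriched. Higher-order repulsion is therefore not a general requirement for retrieval.

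**Significance statement.** A liquid phase with a prescribed composition is useful only if it recovers from disturbances. For a mean-field mixture with random binary targets, we compute how many phases can be encoded before this ability is lost. We also show that ordinary two-body self-repulsion can prevent the mixture from collapsing onto a few components.

## INTRODUCTION

Cells maintain many liquid condensates of distinct composition, all drawn from one pool of molecular species. A theory of such mixtures should say how many compositions one set of interactions can sustain, and which disturbances they survive.

Earlier work has treated random interactions [2] and the design of interactions for prescribed phases [3–5]. The liquid Hopfield model [1] made the design problem analytically accessible by combining the projection rule of neural networks with a cubic self-repulsion. The main result of Ref. [1] is that up to $N-1$ binary targets are locally stable when two inequalities, independent of $p$, hold. These were shown to be necessary for certain Hadamard targets, and for $p=N-1$ when half of the components are enriched. Other spinodals, and the basins of attraction, were studied numerically. The inequalities fail without the cubic term, and Ref. [1] concluded that higher-order repulsion is needed when both the number of targets and the number of enriched components are proportional to $N$. The extension to phase-separated states [6] keeps the cubic term.

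This leaves three questions. Where is the true spinodal at a given load? When does a stable target have a large basin of attraction? What can be gained from other affinity matrices? We answer them for random binary targets with two density levels, at loads $0<\alpha<1$ and non-marginal parameters.

We first define the model and give the exact stability criterion. We then state the three thresholds, the optimal capacity, and the consequences for pairwise mixtures. The published results that we use are collected in Materials and Methods, and the proofs are in the Supplementary Information (SI).

## RESULTS

**Mixture and retrieval states.** We use rescaled densities $x_i=N\rho_i>0$, with total density $\bar x=N^{-1}\sum_i x_i<1$. The grand-potential functional of Ref. [1], multiplied by $N$, is

$$\Omega(x)=\sum_i\Big(x_i\log x_i+\frac{v_3}{6}x_i^3-\mu_ix_i\Big)-\frac12\,x\cdot Ax+N(1-\bar x)\log(1-\bar x).\tag{1}$$

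Here $A$ is a symmetric affinity matrix and $v_3\ge0$. With $g(u)=\log u+v_3u^2/2$,

$$\partial_i\Omega=g(x_i)-(Ax)_i-\log(1-\bar x)-\mu_i.\tag{2}$$

The targets $\xi^1,\dots,\xi^p\in\{0,1\}^N$ each have $Q=qN$ ones, where $0<q<1$. Put $q_+=q$ and $q_-=1-q$. Fix levels $x_+>x_->0$ with $\rho=q_+x_++q_-x_-<1$. The *retrieval state* $x^\nu$ equals $x_+$ where $\xi_i^\nu=1$ and $x_-$ elsewhere.

Let $P$ be the orthogonal projector onto the span $V$ of the vectors $\gamma^\nu=(\xi^\nu-q\mathbf 1)/\sqrt{q(1-q)}$. We study the affinity matrices

$$A=v_2P-\kappa(I-P)=\lambda P-\kappa I,\qquad \kappa\ge0,\quad\lambda=v_2+\kappa.\tag{3}$$

The model of Ref. [1] is the case $\kappa=0$. The term $-\kappa I$ is a pairwise self-repulsion. Since $Ax^\nu=v_2x^\nu-\lambda\rho\mathbf 1$, the retrieval states are stationary at equal chemical potentials $\mu_i=\mu$ exactly when

$$v_2=\frac{g(x_+)-g(x_-)}{x_+-x_-},\qquad \mu=g(x_+)-v_2x_++\lambda\rho-\log(1-\rho).\tag{4}$$

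We use $x_\pm$ as parameters and define $v_2$ and $\mu$ by Eq. (4).

**Exact stability criterion.** Set $d_\pm=g'(x_\pm)-v_2$. The sufficient condition of Ref. [1] is that $d_+\ge0$ and $d_-\ge0$. Because $v_2$ is the mean of the strictly convex function $g'$ over $[x_-,x_+]$, we always have $d_++d_->0$. Define

$$\Delta_\infty(t)=td_++(1-t)d_-,\qquad \Delta(t)=d_+d_-+\lambda\Delta_\infty(t),$$

$$\Lambda=d_+d_-+\Big(\lambda+\frac1{1-\rho}\Big)\Delta_\infty(1-q).$$

Let $\mathcal T_\nu\subset[0,1]$ be the list of eigenvalues of the quadratic form $\sum_i\xi_i^\nu w_i^2$ on $V_\nu=V\cap(\gamma^\nu)^\perp$. These are squared cosines of the principal angles between $V_\nu$ and the enriched coordinates.

**Theorem 1.** *Assume Eqs. (3) and (4), with arbitrary targets of sparsity $q$. The Hessian $H^\nu$ of $\Omega$ at $x^\nu$ is positive definite if and only if $\Lambda>0$ and $\Delta(t)>0$ for all $t\in\mathcal T_\nu$. It is positive semidefinite if and only if the weak inequalities hold. If $\dim V>\max(Q,N-Q)$, the weak inequalities reduce to $d_\pm\ge0$.*

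The last statement proves, for every sparsity and at finite $N$, the collapse of the spinodals observed in Ref. [1].

**Three thresholds for random targets.** From now on the targets are independent and uniform among vectors with $Q$ ones. The parameters $q$ (rational), $x_\pm$, $v_3$ and $\kappa$ are fixed, while $N\to\infty$ and $p/N\to\alpha\in(0,1)$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. Positive constants $c,C,\delta$ do not depend on $N$, and $|\cdot|$ is the Euclidean norm.

All three thresholds come from one function,

$$F(K)=\Big(1-\frac K\lambda\Big)F_\infty(K),\qquad F_\infty(K)=\frac{q_+d_+}{d_++K}+\frac{q_-d_-}{d_-+K}.\tag{5}$$

Define two averaged slopes of $g$,

$$\sigma_1(u,z)=\frac{2}{(u-z)^2}\int_z^u[g(v)-g(z)]\,dv,\qquad \sigma_2(u,z)=\frac{g(u)-g(z)}{u-z},$$

both equal to $g'(z)$ at $u=z$. Put

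$$K_0=\max(0,-d_+,-d_-),\qquad K_j=v_2-\inf_{u>0,\ s=\pm}\sigma_j(u,x_s)\quad(j=1,2),$$

$$\alpha_j=\sup\{F(K):K_j<K\le\lambda\}\qquad(j=0,1,2),\tag{6}$$

with $\sup\emptyset=0$. Section S2 shows that $\alpha_2\le\alpha_1\le\alpha_0\le1$ and that $\alpha_2<1$.

**Theorem 2.** *Assume Eqs. (3) and (4), $\Lambda>0$, $d_\pm\ne0$ and $\alpha\ne\alpha_0$. There are $c,C,\delta>0$ such that w.o.p. the following hold for all targets $\nu$ simultaneously.*

*(a) Local stability. If $\alpha<\alpha_0$, then $H^\nu\succeq cI$. If $\alpha>\alpha_0$, then $H^\nu$ has a negative eigenvalue.*

*(b) Barrier. If $\alpha<\alpha_1$, every state with $|x-x^\nu|\le\delta\sqrt N$ satisfies*
$$\Omega(x)-\Omega(x^\nu)\ge c|x-x^\nu|^2.$$
*If $\alpha>\alpha_1$, some state within distance $C$ of $x^\nu$ has lower $\Omega$, and $\Omega\le\Omega(x^\nu)+C$ on the segment joining them.*

*(c) Basin. If $\alpha<\alpha_2$, the flow $\dot x=-\nabla\Omega$ converges exponentially to $x^\nu$ from every state with $|x-x^\nu|\le\delta\sqrt N$. If $\alpha>\alpha_2$, it fails to converge to $x^\nu$ from some state within distance $C$.*

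If $\Lambda<0$, all retrieval states are unstable by Theorem 1.

The first threshold has a closed form. Let

$$\Phi(\theta,q)=\Big[\max\Big(0,\sqrt{(1-q)\theta}-\sqrt{q(1-\theta)}\Big)\Big]^2.$$

If both $d_\pm$ are positive, then $\alpha_0=1$. If $d_s<0$, then

$$\alpha_0=\Phi(\theta,q_s),\qquad \theta=\frac{d_{-s}\,(1+d_s/\lambda)}{d_{-s}-d_s}.\tag{7}$$

Thus retrieval survives beyond the lines $d_\pm=0$ of Ref. [1]. On crossing $d_s=0$ the critical load drops from $1$ to $1-q_s$. The "quasi-retrieval" region of Ref. [1], where only some targets are stable, disappears as $N\to\infty$.

Part (c) gives a finer notion of capacity. Below $\alpha_2$ the mixture corrects bounded errors in a small fixed fraction of its components, wherever they are placed. Above $\alpha_2$ a disturbance of relative size $O(N^{-1/2})$ can defeat retrieval. For example, take $q=1/2$, $\kappa=0$, $v_2=6$, $v_3=4$, $\mu=1$, so that $x_+\approx1.329$ and $x_-\approx0.0174$. Numerical evaluation of Eq. (6) gives $\alpha_0=1$, $\alpha_1\approx0.43$ and $\alpha_2\approx0.40$.

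**Optimal capacity.** We now allow any symmetric $A$ and any $\mu_i$ in Eq. (1), chosen with knowledge of the targets. The numbers $d_\pm$ still depend only on $x_\pm$ and $v_3$. If $\Delta_\infty(1-q)<0$, put $\alpha^*=0$. If $\Delta_\infty(1-q)>0$, put

$$\alpha^*=\begin{cases}1,&d_+,d_->0,\\[2pt] \Phi\big(d_{-s}/(d_{-s}-d_s),\,q_s\big),&d_s<0.\end{cases}\tag{8}$$

**Theorem 3.** *Assume $d_\pm\ne0$ and $\Delta_\infty(1-q)\neq0$.*

*(a) If $\alpha<\alpha^*$, then for every sufficiently large fixed $\kappa$, w.o.p. Eqs. (3) and (4) make all retrieval states strict local minima. If also $v_3=0$, then $\alpha<\alpha_2$ for such $\kappa$, so these states have extensive barriers and basins.*

*(b) If $\alpha>\alpha^*$, there is $\varepsilon>0$ such that w.o.p. the following holds for every symmetric $A$ and all $\mu_i$. If $\tilde x^1,\dots,\tilde x^p$ are stationary points of $\Omega$ with $\max_{i,\nu}|\tilde x^\nu_i-x^\nu_i|\le\varepsilon$, then the Hessian at each of them has a negative eigenvalue.*

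**Retrieval without cubic repulsion.** Let $v_3=0$, and let $r=x_+/x_-$ be the enrichment ratio. Then $d_+<0<d_-$ and

$$\frac{d_-}{d_--d_+}=\theta(r):=\frac r{r-1}\Big(1-\frac{\log r}{r-1}\Big)\in\Big(\frac12,1\Big).$$

The optimal capacity of pairwise mixtures is therefore

$$\alpha^*=\begin{cases}\Phi(\theta(r),q),&\theta(r)>1-q,\\ 0,&\theta(r)<1-q.\end{cases}\tag{9}$$

Since $\theta(r)\to1$ as $r\to\infty$, this is positive for every $q$ at strong enrichment. For $q=1/2$ it equals $\frac12-\sqrt{\theta(r)(1-\theta(r))}$, which is positive for all $r>1$. It is about $0.12$ at $r=10$ and $0.31$ at $r=100$.

**Localization threshold.** As in Ref. [1], we measure localization by the participation ratio $\mathrm{PR}(x)=N\bar x^2/|x|^2$.

**Theorem 4.** *Assume Eqs. (3) and (4) with $v_3=0$, and let $\kappa_c=v_2\alpha/(1-\alpha)$. If $\kappa>\kappa_c$, then w.o.p. every stationary point of $\Omega$ has $\mathrm{PR}\ge c$. If $\kappa<\kappa_c$, then w.o.p. every global minimum has $\mathrm{PR}\le C/N$.*

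## DISCUSSION

**Summary.** The three thresholds have a common origin. When a few densities are displaced from a stable retrieval state and the others relax, the rest of the mixture acts on each displaced density as a spring. Its stiffness is the largest root $K_*$ of $F(K)=\alpha$ (Lemma 3). This root ceases to exist above $\alpha_0$. The one-component potential obtained by adding the spring has a lower point when $K_*<K_1$, and fails to slope everywhere toward the target when $K_*<K_2$.

**Trade-off between pairwise and cubic repulsion.** Ref. [1] is correct that its own affinity matrix needs the cubic term. Its general localization argument concerns positive definite matrices, whereas (3) is indefinite for $\kappa>0$. Theorem 3 measures what the cubic term adds, because

$$\Delta_\infty(t)=\frac{x_+-x_-}{x_+x_-}\Big[\theta(r)-t+v_3x_+x_-\Big(t-\frac12\Big)\Big].$$

For $q=1/2$ and $\alpha\le1/2$, the condition $\alpha<\alpha^*$ becomes

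$$|1-v_3x_+x_-|\sqrt{\alpha(1-\alpha)}<\theta(r)-\tfrac12.$$

**Relationship to previous work.** The model, the two-level states and the sufficiency of $d_\pm\ge0$ are from Ref. [1]. Pairwise mixtures were known to store many targets when these have few enriched components [3] or a special combinatorial structure [4]. Equation (9) concerns random targets with extensively many enriched components.

The projection rule is from Refs. [7, 8], and Kanter and Sompolinsky [8] showed that diagonal couplings govern its basins for binary neurons. Treves [9] found extensive capacity for neurons without saturation. Cohen and Lengyel [10] found an all-or-none stability transition in graded networks with nonsymmetric pseudo-inverse weights, using a Gaussian approximation of the Jacobian. The effective spring is the reaction term of the cavity method [11]. Leave-one-out martingales and sparse–spread decompositions are standard tools of random matrix theory. We use them to control the spring uniformly over all sparse disturbances.

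**Perspective.** We have not determined the largest basin radius $\delta$, the behavior exactly at the thresholds, or when retrieval states are global minima. The optimality in Theorem 3 concerns states close to two prescribed levels. Freely varying densities define a different design problem.

## MATERIALS AND METHODS

**Wachter law.** Let $\hat\Pi$ and $\hat P$ be free projections with traces $q$ and $\alpha$, for a faithful normalized trace $\tau$. The law $\mathcal W$ of $\hat P\hat\Pi\hat P$ on the range of $\hat P$ is the Wachter law [12, 13]. Write $q=\sin^2\varphi$ and $\alpha=\sin^2\psi$, with angles in $(0,\pi/2)$. The extreme points of its support, atoms included, are

$$t_-=\sin^2\max(\varphi-\psi,0),\qquad t_+=\sin^2\min(\varphi+\psi,\pi/2).\tag{10}$$

**Random matrix results.** Let $X$ be $N\times p$ with i.i.d. bounded entries of mean zero and variance one, and $p/N\to\alpha\in(0,1)$. Let $X_+$ consist of $Q$ fixed rows and $X_-$ of the others.

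(M1) The spectral distribution of $X^TX/N$ tends to the Marchenko–Pastur law. For each $\varepsilon>0$, w.o.p. its eigenvalues lie within $\varepsilon$ of $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$; see Eqs. (1.9a,b) of Ref. [14].

(M2) The spectral distribution of $(X^TX)^{-1}X_+^TX_+$ tends in probability to $\mathcal W$ [12, 15].

(M3) Let $\Sigma_N\succeq0$ be deterministic, with a limiting spectral law, and let $\|\Sigma_N\|$ tend to the finite top of its support. Then $\Sigma_N^{1/2}X_+^TX_+\Sigma_N^{1/2}/Q$ has a limiting spectral law, determined by that of $\Sigma_N$ and by $\alpha/q$. Its norm tends in probability to the top of the support of this law; see Theorem 1.1 of Ref. [16] and its corollary.

(M4) Let $a,b$ be free, bounded and self-adjoint, and let $\mathrm{Im}\,z>0$. The conditional expectations of $(a+b-z)^{-1}$ onto the algebras generated by $a$ and by $b$ are $(a-\omega_1)^{-1}$ and $(b-\omega_2)^{-1}$, for scalars satisfying $\omega_1+\omega_2=z-1/\tau[(a+b-z)^{-1}]$ [17].

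**Concentration inequalities.** We use the inequalities of Hoeffding and McDiarmid, and Talagrand's inequality: a convex $L$-Lipschitz function of independent bounded variables deviates from its median by $t$ with probability at most $4e^{-ct^2/L^2}$ [18]. For independent $N\times N$ matrices $0\preceq W_j\preceq LI$ with $\|\sum_j\mathbb EW_j\|\le M$, the matrix Chernoff bound is $\mathbb P(\|\sum_j W_j\|\ge t)\le N(eM/t)^{t/L}$ for $t\ge eM$ [19].

The entries of a random target are negatively associated [20], so Hoeffding's bound holds for coefficients of one sign. Splitting a complex vector $f$ into four such parts gives

$$\mathbb P\big(|f\cdot\gamma^\nu|>t|f|\big)\le8e^{-ct^2}.\tag{11}$$

# Supplementary Information

By symmetry and a union bound, it suffices to treat target 1. Let $S$ be its enriched set, $\Pi=\mathrm{diag}(\xi^1)$ and $D=d_+\Pi+d_-(I-\Pi)$. Let $e_+$, $e_-$ and $e$ be the normalized indicators of $S$, of $S^c$ and of all components. Put $E=\{e_+,e_-\}^\perp$ and $t(w)=|\Pi w|^2/|w|^2$. The Hessian at $x^1$ is

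$$H=D+\lambda(I-P)+\frac{ee^T}{1-\rho}.$$

## S1. Signature of the Hessian: proof of Theorem 1

The plane $E^\perp=\mathrm{span}(e,\gamma^1)$ is invariant under $D$, $P$ and $ee^T$, and hence so is $E$.

On the plane, $I-P=ee^T$, and $e=(\sqrt q,\sqrt{1-q})$ in the basis $e_\pm$. There $H$ has positive trace and determinant $\Lambda$.

On $E$ we have $H=G-\lambda P'$, where $P'$ projects onto $V_1$ and $G=D+\lambda I$ has eigenvalues $G_\pm=g'(x_\pm)+\kappa>0$. The nonzero eigenvalues of $G^{-1/2}P'G^{-1/2}$ are those of $P'G^{-1}P'$, namely $t/G_++(1-t)/G_-$ for $t\in\mathcal T_1$. Apart from eigenvalues equal to one, $G^{-1/2}HG^{-1/2}$ on $E$ therefore has the eigenvalues

$$1-\lambda\Big(\frac t{G_+}+\frac{1-t}{G_-}\Big)=\frac{\Delta(t)}{G_+G_-},\qquad t\in\mathcal T_1.\tag{12}$$

This proves both criteria.

The vectors of $E$ supported on $S$ and on $S^c$ form spaces of dimensions $Q-1$ and $N-Q-1$. Also $\dim E=N-2$ and $\dim V_1=\dim V-1$. If $\dim V>\max(Q,N-Q)$, then $V_1$ meets both spaces nontrivially, so $0,1\in\mathcal T_1$. Since $\Delta(1)=d_+G_-$ and $\Delta(0)=d_-G_+$, stability forces $d_\pm\ge0$. Conversely, $d_\pm\ge0$ gives $\Lambda\ge0$ and $\Delta\ge0$ on $[0,1]$. ∎

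## S2. Properties of the thresholds

**Lemma 1.** *Assume $d_\pm\neq0$. Then $\alpha_0$ has the closed form given in Results. If $\alpha<\alpha_0$, then $\Delta>0$ on $[t_-,t_+]$. If $\alpha>\alpha_0$, then $\Delta$ is negative at $t_-$ or at $t_+$. For $\alpha<\alpha_0$, the set $\{K\in(K_0,\lambda]:F(K)>\alpha\}$ is an interval, and every root of $F=\alpha$ in $(K_0,\lambda]$ is one of its endpoints.*

*Proof.* If $d_\pm>0$, then $\Delta>0$ on $[0,1]$ and $F$ decreases strictly from $1$ to $0$.

Otherwise, exchanging $(d_+,q,t)$ with $(d_-,1-q,1-t)$ if necessary, assume $d_+<0<d_-$. Then $\Delta(t)=\lambda(d_--d_+)(\theta-t)$, with $\theta\in(0,1)$ as in Eq. (7). Substitution gives

$$F=q(1-\theta)(1-u)+(1-q)\theta\Big(1-\frac1u\Big),\qquad u=\frac{(d_-+K)(d_++\lambda)}{(d_++K)(d_-+\lambda)}.$$

As $K$ decreases from $\lambda$ to $K_0$, the variable $u$ increases from $1$ to $\infty$. The expression is strictly concave in $u$, with maximum $\Phi(\theta,q)$ on $[1,\infty)$. This proves Eq. (7) and the last claim.

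Write $\theta=\sin^2\chi$ with $\chi\in(0,\pi/2)$. Then $\alpha_0=\sin^2\max(\chi-\varphi,0)$. By Eq. (10), $\alpha<\alpha_0$ implies $t_+<\theta$, and $\alpha>\alpha_0$ implies $t_+>\theta$. ∎

The same proof applies at $\lambda=\infty$, with $F_\infty$, $\Delta_\infty$ and $u=(d_-+K)/(d_++K)$.

Next we check that $K_0\le K_1\le K_2\le v_2$. The last two inequalities follow from $\sigma_2>0$ and

$$\sigma_1(u,z)=\int_0^12v\,\sigma_2(z+v(u-z),z)\,dv.$$

Taking $u=x_s$ gives $K_1\ge-d_s$, and the identity $\sigma_1(x_+,x_-)+\sigma_1(x_-,x_+)=2v_2$ gives $K_1\ge0$.

If $K_2=0$, then $\sigma_2(\cdot,x_\pm)$ is minimal at $x_\mp$. Differentiating gives $d_+=d_-=0$, which is impossible. Hence $K_2>0$, and since $F_\infty<1$ on $(K_0,\infty)$, we get $\alpha_2\le1-K_2/\lambda<1$. For $v_3=0$ both slopes tend to zero as $u\to\infty$, so $K_1=K_2=v_2$.

For $\alpha<\alpha_0$, let $K_*$ be the right endpoint of the interval in Lemma 1. By continuity of $F$, for $j=1,2$,

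$$\alpha<\alpha_j\ \Rightarrow\ K_*>K_j,\qquad \alpha_j<\alpha<\alpha_0\ \Rightarrow\ K_*<K_j.\tag{13}$$

## S3. Principal angles of random targets

Condition on $\xi^1$. Let $Y$ be the matrix whose columns are the projections of $\gamma^2,\dots,\gamma^p$ onto $E$. Its range is $V_1$.

**Lemma 2.** *For every $\varepsilon>0$, w.o.p.:*

*(i) $|Ym|\ge c\sqrt N|m|$ for all $m$, and in particular $\dim V=p$;*

*(ii) $\mathcal T_1\subset[t_--\varepsilon,t_++\varepsilon]$;*

*(iii) the empirical law of $\mathcal T_1$ is within Lévy distance $\varepsilon$ of $\mathcal W$.*

*Proof. Independent entries.* We first prove (ii) for the range of an i.i.d. matrix $X$. By symmetry it suffices to bound the largest value $t_{\max}$ of $t(Xm)$. We may assume $\alpha<1-q$, since otherwise $t_+=1$.

Changing one column changes an eigenvalue counting function by $O(1)$, by interlacing. Thus (M1) and McDiarmid's inequality give $\varepsilon_N\to0$ such that w.o.p. the spectral law and extreme eigenvalues of $X_-^TX_-/(N-Q)$ are within $\varepsilon_N$ of their limits. Call such $X_-$ good. Put

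$$f(X_+)=\|X_+(X_-^TX_-)^{-1/2}\|,\qquad\text{so that}\quad f^2=\frac{t_{\max}}{1-t_{\max}}.$$

Along any sequence of good matrices, (M3) applies to $\Sigma_N=Q(X_-^TX_-)^{-1}$. By (M2), the limiting law is the image of $\mathcal W$ under $t\mapsto t/(1-t)$. Hence the conditional median of $f^2$ tends to $t_+/(1-t_+)$, uniformly over good $X_-$. The function $f$ is convex and $C/\sqrt N$-Lipschitz, so Talagrand's inequality gives $t_{\max}\le t_++\varepsilon$ w.o.p.

*Coupling.* For each $\nu\ge2$, order $S$ and $S^c$ uniformly at random. Generate $\xi^\nu$ by selecting initial segments whose lengths have the appropriate hypergeometric law. From the same orderings, with fresh independent lengths $\mathrm{Bin}(Q,q)$ and $\mathrm{Bin}(N-Q,q)$, generate an i.i.d. Bernoulli vector. Standardize these vectors to obtain the columns of $X$. Then

$$X=Y+Z+e_+z_+^T+e_-z_-^T,\qquad z_\pm=X^Te_\pm,$$

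where the columns of $Z$ lie in $E$. The vectors $z_\pm$ depend only on the binomial lengths, so they are independent of $Y$.

W.o.p. all corresponding lengths differ by at most $N^{2/3}$. Given such lengths, the columns of $Z$ are independent and have squared norm at most $CN^{2/3}$. By permutation symmetry, their second-moment matrices are multiples of the identity on each of the two parts of $E$, with no cross terms. These matrices therefore have norm at most $CN^{-1/3}$. The matrix Chernoff bound gives $\|Z\|^2\le N^{5/6}$ w.o.p.

For a unit vector $m$ determined by $Y$, Hoeffding's inequality gives $|z_\pm\cdot m|\le\log N$ w.o.p., so $|Xm-Ym|=o(\sqrt N)$. Choosing $m$ to minimize $|Ym|$ and using (M1) proves (i). Choosing $m$ to maximize or minimize $t(Ym)$ then proves (ii).

On the subspace $z_\pm\cdot m=0$, of codimension at most two, $t(Xm)-t(Ym)=o(1)$ uniformly. The min–max principle and (M2) give (iii) in probability. Interlacing and McDiarmid's inequality, applied to the independent targets, make it hold w.o.p. ∎

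Theorem 2(a) follows from Eq. (12) and Lemmas 1 and 2. We denote its lower bound by $H\succeq c_0I$.

## S4. Response to sparse perturbations

**Lemma 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that w.o.p. $\|P_{TT}-\alpha I\|\le\varepsilon$ for all index sets with $|T|\le\delta N$. If $\Lambda>0$, $d_\pm\ne0$ and $\alpha<\alpha_0$, one can also require*

$$\big\|[(H^{-1})_{TT}]^{-1}-(D+K_*I)_{TT}\big\|\le\varepsilon.\tag{14}$$

*Proof. The free limit.* Put $\hat D=d_+\hat\Pi+d_-(1-\hat\Pi)$ and $\hat H=\hat D+\lambda(1-\hat P)$. The factorization leading to Eq. (12), with Lemma 1, shows that $\hat H$ is positive and invertible. Let $z\to0$ in (M4). The conditional expectations converge to positive invertible operators. Hence $\omega_1\to-K$ and $\omega_2\to-L$, where $K,L$ are real, $d_\pm+K>0$ and $L>0$. Moreover,

$$m_0:=\tau(\hat H^{-1})=\sum_s\frac{q_s}{d_s+K}=\frac\alpha L+\frac{1-\alpha}{L+\lambda}=\frac1{K+L}.$$

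These identities give

$$K=\frac{L\lambda(1-\alpha)}{L+\alpha\lambda}\in(0,\lambda),\qquad 1-\frac K\lambda=\frac{\alpha}{Lm_0},\qquad F_\infty(K)=1-Km_0=Lm_0.$$

So $K\in(K_0,\lambda)$ and $F(K)=\alpha$.

To identify the root, enlarge $\hat P$ to a projection of trace $\alpha'\in(\alpha,\alpha_0)$ that is still free from $\hat\Pi$. This increases $\hat H^{-1}$, so the new value satisfies $K'\le K$. It also satisfies $F(K')=\alpha'>\alpha$. By Lemma 1, $K=K_*$.

*The mean.* Fix $\eta>0$ and let $R=(H-\mathrm i\eta)^{-1}$, conditionally on $\xi^1$. The matrix $\mathbb ER$ has norm at most $1/\eta$ and is invariant under permutations preserving $S$. Its off-diagonal entries are thus $O(1/(\eta N))$, and its diagonal is constant on $S$ and on $S^c$.

Traces of words in $\Pi$ and $P$ reduce to $\mathrm{tr}\,\Pi$, $\mathrm{tr}\,P$ and

$$\mathrm{tr}(P\Pi P)^k=(1-q)^k+\sum_{t\in\mathcal T_1}t^k.$$

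By Lemma 2, their normalized values converge to those of the free pair. The rank-one term in $H$ does not affect these limits. Polynomial approximation of the resolvent then gives, uniformly in $i$,

$$\mathbb ER_{ii}=(D_{ii}+K_*)^{-1}+O(\eta)+o(1).$$

*Fluctuations.* Fix a real unit vector $u$. Let $P_{(\nu)}$ and $R_{(\nu)}$ be defined without target $\nu\ge2$. Then $P=P_{(\nu)}+ww^T$, where $w$ is the normalization of $(I-P_{(\nu)})\gamma^\nu$, or zero if that vector vanishes. The resolvent identity gives

$$R-R_{(\nu)}=\lambda(1+\lambda\,w\cdot Rw)\,R_{(\nu)}ww^TR_{(\nu)}.$$

Therefore

$$Z_\nu:=N|u\cdot(R-R_{(\nu)})u|\le C_\eta N\,\frac{|f\cdot\gamma^\nu|^2}{|(I-P_{(\nu)})\gamma^\nu|^2},\qquad f=(I-P_{(\nu)})R_{(\nu)}u,$$

and always $Z_\nu\le2N/\eta$. The vector $f$ is independent of $\gamma^\nu$ and has $|f|\le1/\eta$.

For a standardized i.i.d. Bernoulli vector in place of $\gamma^\nu$, the denominator has mean at least $N-p$. By Talagrand's inequality it exceeds $(1-\alpha)N/2$ except with probability $Ce^{-cN}$. The same holds for $\gamma^\nu$, which is that vector conditioned on an event of probability at least $1/(N+1)$.

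Combining this with Eq. (11) and $Z_\nu\le2N/\eta$, we obtain $\mathbb P(Z_\nu>t\mid\text{other targets})\le Ce^{-ct}$ for all $t$, with constants depending on $\eta$.

Reveal the targets one at a time. The martingale differences of $\mathrm{Re}(u\cdot Ru)$ are

$$M_\nu=(\mathbb E_\nu-\mathbb E_{\nu-1})\,\mathrm{Re}\big(u\cdot(R-R_{(\nu)})u\big).$$

By the tail bound and Jensen's inequality, $\mathbb E_{\nu-1}e^{sNM_\nu}\le e^{Cs^2}$ for $|s|\le c$. Hence, for each $\varepsilon'>0$,

$$\mathbb P\big(|u\cdot\mathrm{Re}(R-\mathbb ER)u|>\varepsilon'\big)\le2e^{-c(\varepsilon',\eta)N}.$$

*Uniformity.* Take a $1/4$-net of the unit sphere on each set of $\lfloor\delta N\rfloor$ coordinates. There are at most $\binom N{\lfloor\delta N\rfloor}9^{\delta N}$ vectors in total. For small $\delta$, a union bound gives $\|\mathrm{Re}(R-\mathbb ER)_{TT}\|\le2\varepsilon'$ for all $|T|\le\delta N$, w.o.p. Since $\|H^{-1}-\mathrm{Re}\,R\|\le\eta/c_0^2$ w.o.p.,

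$$\big\|(H^{-1})_{TT}-\big((D+K_*I)^{-1}\big)_{TT}\big\|\le2\varepsilon'+C\eta+C\delta/\eta+o(1).$$

Choose $\varepsilon'$ and $\eta$ small, then $\delta$ small, and invert. This proves Eq. (14).

For $P$ we use the same argument without conditioning on $\xi^1$. Now $u\cdot(P-P_{(\nu)})u=(u\cdot w)^2$, while $\mathbb EP$ has diagonal entries $\alpha+o(1)$ and off-diagonal entries $O(1/N)$. ∎

## S5. Barriers and basins: proof of Theorem 2(b,c)

Write $y=x-x^1$, $\mathcal E_1=2[\Omega(x)-\Omega(x^1)]$ and $\mathcal E_2=y\cdot\nabla\Omega(x)$. For $|\bar y|\le(1-\rho)/2$, stationarity and a Taylor expansion of the solvent term give

$$\mathcal E_j=y\cdot Hy+\sum_i\big[\sigma_j(x_i,x_i^1)-g'(x_i^1)\big]y_i^2+O(N|\bar y|^3).\tag{15}$$

Note that $N|\bar y|^3\le|y|^3/\sqrt N$, and that the bracket is $O(|y_i|)$ when $|y_i|\le x_-/2$.

**Below the thresholds.** Let $\alpha<\alpha_j$. By Eq. (13) we can fix $0<\varepsilon<K_*-K_j$, and then

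$$\vartheta=\max_s\frac{d_s+K_j}{d_s+K_*-\varepsilon}\in[0,1).$$

Let $|y|\le\delta\sqrt N$ and $T=\{i:|y_i|>\sqrt\delta\}$, so that $|T|\le\delta N$. On $T$, the bracket in Eq. (15) is at least $-(D_{ii}+K_j)$, by the definition of $K_j$. For small $\delta$, minimizing over the coordinates outside $T$ and using Eq. (14) gives

$$y\cdot Hy\ge y_T\cdot[(H^{-1})_{TT}]^{-1}y_T\ge\sum_{i\in T}(D_{ii}+K_*-\varepsilon)y_i^2.$$

Consequently, after decreasing $\delta$,

$$\mathcal E_j\ge(1-\vartheta)\,y\cdot Hy-C\sqrt\delta\,|y|^2\ge c|y|^2.$$

For $j=1$ this is the barrier estimate. For $j=2$ it gives $\frac d{dt}|y|^2\le-2c|y|^2$ along the flow. The flow stays in the state space, because $\bar x\le\rho+\delta<1$ in the ball and $\partial_i\Omega\to-\infty$ as $x_i\to0$ there.

**Above the thresholds.** If $\alpha>\alpha_0$, there are states of lower $\Omega$ arbitrarily close to $x^1$. Both claims follow, since $\Omega$ decreases along the flow.

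Now let $\alpha<\alpha_0$. Fix a sign $s$ and a component $i$ with $x_i^1=x_s$. Let $h$ be column $i$ of $H^{-1}$ divided by $(H^{-1})_{ii}$. Lemma 3, for sets of size one and two, gives

$$h_i=1,\qquad |h|\le C,\qquad \max_{k\ne i}|h_k|=O(\varepsilon),\qquad h\cdot Hh=d_s+K_*+O(\varepsilon).$$

In particular $\sum_{k\ne i}|h_k|^3=O(\varepsilon)$. Also $h\cdot Hz=0$ whenever $z_i=0$.

Take $u$ in a fixed compact subset of $(0,\infty)$, and $z$ with $z_i=0$ and $|z|\le x_-/4$. For small $\varepsilon$ and large $N$, Eq. (15) yields

$$\Omega\big(x^1+(u-x_s)h+z\big)-\Omega(x^1)=U_s(u)+\tfrac12z\cdot Hz+O(|z|^3)+O(\varepsilon),\tag{16}$$

where

$$U_s(u)=\tfrac12(u-x_s)^2[\sigma_1(u,x_s)-v_2+K_*],\qquad U_s'(u)=(u-x_s)[\sigma_2(u,x_s)-v_2+K_*].$$

Suppose $\alpha>\alpha_1$. Then $K_*<K_1$, so $U_s(u)<0$ for some $s$ and $u$. Taking $z=0$ and $\varepsilon$ small gives a state of lower $\Omega$ at bounded distance. The Hessian has bounded norm on the connecting segment, so $\Omega\le\Omega(x^1)+C$ there. This completes (b). It also completes (c) when $v_3=0$, since then $\alpha_1=\alpha_2$.

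Finally suppose $v_3>0$ and $\alpha>\alpha_2$. Then $K_*<K_2$, so $(u_0-x_s)U_s'(u_0)<0$ for some $s$ and $u_0$. We have $U_s'\to-\infty$ at zero and $U_s'\to+\infty$ at infinity. Hence $U_s$ has a local minimum $u^\circ$ on the side of $u_0$ away from $x_s$. It is strict, because $U_s$ is analytic and nonconstant.

Choose a closed interval $J$ around $u^\circ$ that excludes $x_s$ and on which $u^\circ$ is the unique minimizer. Choose $r_0$ so that the two terms containing $z$ in Eq. (16) sum to at least $c_0|z|^2/4$ for $|z|\le r_0$. For small $\varepsilon$, the expression (16) is larger everywhere on the boundary of $J\times\{|z|\le r_0\}$ than at $(u^\circ,0)$. Since $(u,z)$ are affine coordinates on $\mathbb R^N$, the function $\Omega$ has a local minimum inside this set. It is a fixed point of the flow, distinct from $x^1$ and at bounded distance from it. ∎

## S6. Arbitrary affinity matrices: proof of Theorem 3

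**Attaining the capacity.** Let $\alpha<\alpha^*$. As $\kappa\to\infty$, we have $\Lambda/\lambda\to\Delta_\infty(1-q)>0$ and $\alpha_0\to\alpha^*$. Theorem 2(a) gives stability.

Now let $v_3=0$, so that $d_\pm+v_2=1/x_\pm$. Differentiating Eq. (5),

$$F_\infty'(v_2)=v_2\sum_sq_sx_s^2-\rho=\rho\,[v_2(x_++x_-)-2]+[\rho-v_2x_+x_-].$$

The first bracket is positive because $1/v_2$ is the logarithmic mean of $x_\pm$, which is less than their arithmetic mean. The second equals $x_+x_-\Delta_\infty(1-q)>0$.

By Section S2, $F_\infty$ is unimodal on $(K_0,\infty)$ with supremum $\alpha^*$. Hence $F_\infty(K)>\alpha$ for some $K>v_2=K_2$. For large $\lambda$ we also have $F(K)>\alpha$, so $\alpha<\alpha_2$.

**The converse.** Let $\tilde x^\nu$ be as in part (b). The number $g(x_s)-v_2x_s$ is the same for both signs, so Eq. (2) gives

$$A\tilde x^\nu=v_2\tilde x^\nu+b+B_2^\nu,\qquad\tilde x^\nu=x^\nu+B_1^\nu.$$

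Here the vector $b$ does not depend on $\nu$. The vectors $B_k^\nu$ are the columns of matrices $B_k$ whose entries are $O(\varepsilon)$, with constants independent of $A$ and the $\mu_i$.

For $m\in\mathbb R^p$ with $\sum_\nu m_\nu=0$, put

$$w=\sum_\nu m_\nu x^\nu=\beta\sum_\nu m_\nu\gamma^\nu,\qquad\beta=(x_+-x_-)\sqrt{q(1-q)},$$

and $\tilde w=w+B_1m$. Then $w\perp e$ and $A\tilde w=v_2\tilde w+B_2m$. Suppose that

$$w\neq0,\qquad|B_km|\le C\sqrt\varepsilon\,|w|\quad(k=1,2).\tag{17}$$

Writing $\tilde\rho$ for the total density of $\tilde x^1$, the Hessian $\tilde H$ at $\tilde x^1$ then satisfies

$$\begin{aligned}\tilde w\cdot\tilde H\tilde w&=\sum_i[g'(\tilde x_i^1)-v_2]\tilde w_i^2-\tilde w\cdot B_2m+\frac{(e\cdot\tilde w)^2}{1-\tilde\rho}\\&=\big[\Delta_\infty(t(w))+O(\sqrt\varepsilon)\big]|w|^2.\end{aligned}$$

It remains to find $m$ satisfying Eq. (17) with $\Delta_\infty(t(w))\le-c$.

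If $\Delta_\infty(1-q)<0$, take $m_1=1$ and $m_\nu=-1/(p-1)$ otherwise. By Hoeffding's inequality, w.o.p. $w=\beta\gamma^1+o(1)$ uniformly in the entries, so $t(w)=1-q+o(1)$. Also $|B_km|\le C\varepsilon\sqrt N$, as required.

Otherwise, Lemma 1 at $\lambda=\infty$ shows that $\Delta_\infty$ is negative at an endpoint of the support of $\mathcal W$. By Lemma 2, w.o.p. there is a space of vectors $m$, of dimension at least $cN$ and with $m_1=0$, on which $\Delta_\infty(t(Ym))\le-c$. Impose the two conditions $\sum_\nu m_\nu=0$ and $\gamma^1\cdot\sum_\nu m_\nu\gamma^\nu=0$. Then $w=\beta Ym$, so $|w|\ge c\sqrt N|m|$.

Each $B_k$ has squared Frobenius norm at most $C\varepsilon^2Np$. So at most $C\varepsilon p$ of its singular values exceed $\sqrt{\varepsilon N}$. Require $m$ to be orthogonal to the corresponding right singular vectors. For small $\varepsilon$ a nonzero $m$ remains, and it satisfies Eq. (17).

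The events used depend only on the targets, so the conclusion holds for all $A$ and $\mu_i$ at once. ∎

## S7. Localization: proof of Theorem 4

The condition $\kappa>\kappa_c$ is equivalent to $\kappa>\lambda\alpha$. Choose $\varepsilon>0$ with $\lambda(\alpha+\varepsilon)<\kappa$, and take $\delta$ from Lemma 3. For any state $x$, the set $T=\{i:x_i>1/\delta\}$ satisfies $|T|\le\delta N$ and $|x_{T^c}|^2\le N/\delta$. Hence $|Px|\le\sqrt{\alpha+\varepsilon}\,|x|+\sqrt{N/\delta}$, and

$$x\cdot Ax=\lambda|Px|^2-\kappa|x|^2\le-c|x|^2+CN.$$

At a stationary point, multiplying Eq. (2) by $x_i$ and summing gives

$$x\cdot Ax=\sum_ix_i\log x_i-N\bar x\log(1-\bar x)-\mu N\bar x\ge-CN.$$

Thus $|x|^2\le CN$. Averaging Eq. (2) over $i$, with $A\mathbf 1=-\kappa\mathbf 1$ and Jensen's inequality, gives $\log[\bar x/(1-\bar x)]\ge\mu-\kappa$. So $\bar x\ge c$, and $\mathrm{PR}(x)\ge c$.

If $\kappa<\lambda\alpha$, then w.o.p. $\mathrm{tr}\,A=\lambda p-\kappa N\ge cN$, so some $A_{ii}\ge c$. Approaching the corner $x_i=N$ shows that $\inf\Omega\le-cN^2$. On the other hand, $\Omega(x)\ge-CN-v_2|x|^2/2$ for all states. Every global minimum therefore has $|x|^2\ge cN^2$, and so $\mathrm{PR}(x)\le C/N$. ∎
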